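# Which curves and surfaces of portfolios are CVaR-optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which families of portfolios minimize the conditional value-at-risk (CVaR) for some return distribution. Portfolios are long-only and fully invested, and minimizers are required to be unique. As the significance level varies, the paths produced by dominated densities (a class containing the Gaussian ones) are exactly the continuous, almost everywhere differentiable paths. The curves of mean–CVaR frontier portfolios produced by arbitrary densities are exactly the continuous curves that are differentiable on a subset of positive measure of every interval. More objectives force more regularity. Take one CVaR, $m-1$ expected returns, more than $m$ assets, and bounded returns with a dominated density. Then every $C^s$ surface of frontier portfolios occurs if $s>(m+1)/2$, and some do not if $s<m/2$.

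**Keywords** Multiobjective optimization · Conditional value-at-risk · Efficient set · Portfolio optimization · Quantile regression

## 1 Introduction

A distributionally robust decision depends on how much ambiguity is admitted and on how the objectives are traded off. La Torre and Rocca (2024) estimate how far efficient solutions and frontiers move when the ambiguity set grows. Their main application is the vector CVaR, whose ambiguity sets are indexed by significance levels.

This paper asks the inverse question: *which motions of the optimal portfolio can CVaR produce at all?* It is modelled on the corresponding question for excess demand (Debreu, 1974). For unique minimizers over the simplex we obtain the following answers.

- For dominated densities, the paths traced as the level varies are exactly the continuous, almost everywhere differentiable ones (Theorem 5.1).
- For arbitrary densities, the mean–CVaR frontier curves are exactly the continuous ones whose points of differentiability have positive measure in every interval (Theorem 5.2).
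- For two assets, this last condition characterizes the paths traced as the level varies under arbitrary integrable laws (Theorem 5.3).
- For $m$ objectives, all but one linear, and bounded returns with a dominated density, the smoothness above which every surface occurs lies between $m/2$ and $(m+1)/2$. This holds for any number of assets greater than $m$ (Theorems 6.1 and 6.2).

The earlier results known to us give sufficient conditions for regularity. Maier-Paape and Zhu (2018) prove continuity of uniquely determined efficient portfolios. Differentiability follows from the implicit function theorem when the Hessian is continuous and nonsingular, which is the setting of Angrist et al. (2006) for quantile regression and of Zhou and Yuan (2026) for CVaR. We assume nothing about the Hessian, and we know of no earlier characterization or smoothness threshold.

Three ideas are borrowed. The scenarios of Sect. 5 have the mean-independent random coefficient form of Carlier et al. (2016, Proposition 4.5). Section 6 uses the Fourier representation by ridge functions of Barron (1993) and Breiman (1993). It also uses Maurey's sampling method, with a variance reduction in the spirit of Makovoz (1996).

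After the examples of Sect. 2, Sects. 3 and 4 set up the tools and the model. The characterizations are in Sect. 5, the smoothness bounds in Sect. 6 and the applications in Sect. 7. Sections 8 and 9 discuss open cases and conclude.

## 2 Motivating examples

For elliptical returns, the mean–CVaR frontier portfolios are the Markowitz ones at every level (see Zhou & Yuan, 2026). They form a polygonal line.

La Torre and Rocca (2024) enlarge ambiguity along $\mathcal A^\lambda=(1-\lambda)\mathcal A^0+\lambda\mathcal A$. Worst-case expectations are then affine in $\lambda$, so a unique minimizer never returns to a point it has left.

In their Sect. 7 they treat the CVaR ambiguity sets $\mathcal P_\alpha=\{Q: dQ/dP\le 1/\alpha\}$ as affine in $\alpha$. This fails in general. With two equally likely scenarios, the weight of the first ranges over $[0,1]$ for $\alpha=1/2$ and over $\{1/2\}$ for $\alpha=1$. For $\alpha=3/4$ it ranges over $[1/3,2/3]$, not $[1/4,3/4]$. Dependence on the level therefore needs its own analysis.

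## 3 Mathematical preliminaries

Let $n\ge2$, $X=\{x\in\mathbb R^n_+:\sum_i x_i=1\}$ and $V=\mathbf 1^\perp$. A *return vector* is an integrable random vector $R$ in $\mathbb R^n$. Write $-R=Y\mathbf 1+W$ with $W\in V$. For $z=(x,c)\in X\times\mathbb R$ put
$$g(z)=-\langle R,x\rangle-c=Y+\langle W,x\rangle-c,\qquad F(z)=\mathbb E\,g(z)_+ .$$
By Rockafellar and Uryasev (2002), the CVaR of $\langle R,x\rangle$ at level $\alpha\in(0,1)$ is
$$\mathcal R_\alpha(x)=\min_c\{c+F(x,c)/\alpha\}.$$
The minimizers are the $(1-\alpha)$-quantiles of the loss. If $R$ has a density, then $F$ is $C^1$.

**Definition 3.1** $R$ has a *dominated density* if $(Y,W)$ has a density $p(y,w)\le q(w)$ with $q\in L^1(V)$. A subset of an interval is *thick* if it meets every open subinterval in a set of positive measure.

Gaussian and Student densities are dominated, as are bounded densities with bounded support.

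We write $|S|$ for the Lebesgue measure of a set, and $C$ for constants that may change. We use two classical results.

- *Stepanov's theorem* (Federer, 1969, 3.1.9). A function $f$ is differentiable at almost every $t$ at which it is pointwise Lipschitz, that is, $|f(s)-f(t)|=O(|s-t|)$ as $s\to t$.
- *Mignot's theorem* (Rockafellar & Wets, 1998, Theorem 12.65). Every selection of the subdifferential of a convex function is differentiable almost everywhere in the interior of its domain.

Define
$$B(z,z')=\mathbb E\big[|g(z')|\,1_{\{g(z)g(z')<0\}}\big],$$
$$\mathcal E(z,z')=B(z,z')+B(z',z)=\mathbb E\big[|g(z)-g(z')|\,1_{\{g(z)g(z')<0\}}\big].$$

**Lemma 3.1** *Let $H$ be $F$ plus an affine function. If $z$ minimizes $H$ over a convex set containing $z'$, then $B(z,z')\le H(z')-H(z)$.*

*Proof* For $z_t=(1-t)z+tz'$, the inequality $H(z_t)\ge H(z)$ reads
$$t^{-1}\,\mathbb E\big[(1-t)g(z)_++t\,g(z')_+-g(z_t)_+\big]\le H(z')-H(z).$$
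The integrand, divided by $t$, is nonnegative and tends to $|g(z')|1_{\{g(z)g(z')<0\}}$ as $t\downarrow0$. Apply Fatou's lemma. □

**Lemma 3.2** *Let $(Y,W)$ have a density $p$ with $p(y,w)\le q(w)$ on a Borel set $A$, where $q\in L^1(V)$. Put $\Pi_A(z,z')=\mathbb P\big((Y,W)\in A,\ g(z)g(z')<0\big)$.*

*(i) $\Pi_A^2\le\|q\|_1\,\mathcal E$.*

*(ii) For all $L,\delta>0$ there is $C$ such that, for every $h>0$, the bounds $\mathcal E(z,z')\le Lh^2$ and $\Pi_A(z,z')\ge\delta h$ imply $|z-z'|\le Ch$.*

*Proof* The quantity $d(w)=|g(z)-g(z')|$ does not depend on $y$. For fixed $w$, the signs of $g(z)$ and $g(z')$ differ on a $y$-interval of length $d(w)$. Hence $\Pi_A=\int\pi(w)\,dw$ for some $0\le\pi\le qd$ with $\int\pi d\le\mathcal E$. Since $\pi\le\sqrt q\sqrt{\pi d}$, Cauchy–Schwarz gives (i).

Let $\omega(t)$ be the supremum of $\int_{\{|\langle w,e\rangle-e_0|\le t\}}q$ over unit vectors $(e,e_0)\in V\times\mathbb R$. By compactness and dominated convergence, $\omega(t)\to0$ as $t\to0$. Separating $d>\tau$ from $d\le\tau$ gives
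$$\Pi_A\le \mathcal E/\tau+\tau\,\omega(\tau/|z-z'|).$$
With $\tau=2Lh/\delta$ we obtain $\omega(\tau/|z-z'|)\ge\delta^2/(4L)$, which proves (ii). □

The next lemma adjusts the level and the mean.

**Lemma 3.3** *Let $S$ be a return vector with a dominated density, let $\alpha\in(0,1)$ and let $\mu,\ell\in\mathbb R^n$. There is a return vector $R$ with a dominated density and mean $\mu$, bounded if $S$ is, such that for some $a\in\mathbb R$ and $b>0$*
$$\mathcal R_\alpha(x)=a+b\big(\mathrm{CVaR}_{1/2}(\langle S,x\rangle)+\langle\ell,x\rangle\big),\qquad x\in X.$$

*Proof* Put $\beta=\min\{\alpha,1-\alpha\}/2$ and let $U$ be uniform on $[-1,1]^n$. Let $R$ be the mixture of
$$S,\qquad U-K\mathbf 1-\tfrac{\beta}{\alpha-\beta}\ell,\qquad U+\tfrac{\alpha-\beta}{1-\alpha-\beta}K\mathbf 1+v$$
with weights $2\beta$, $\alpha-\beta$ and $1-\alpha-\beta$. Choose $v$, independently of $K$, so that $\mathbb ER=\mu$.

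The medians of $-\langle S,x\rangle$, $x\in X$, lie in some interval $(-C,C)$. For large $K$ and $|c|\le C$,
$$\alpha c+F(x,c)=\beta\big(c+2\,\mathbb E(-\langle S,x\rangle-c)_++\langle\ell,x\rangle\big)+(\alpha-\beta)K .$$
The right side attains its minimum in $c$ inside $(-C,C)$. By convexity this is also the global minimum of the left side. □

## 4 Multiobjective optimization

Let $M$ be a $k\times n$ matrix whose rows, together with $\mathbf 1$, are linearly independent. We consider
$$\min_{x\in X}\ \big(-Mx,\ \mathcal R_\alpha(x)\big).\tag{MP}$$
CVaR at level 1 is minus the expectation. So (MP) is the vector CVaR problem with a linear aggregator, $m=k+1$ objectives and levels $(1,\dots,1,\alpha)$.

**Definition 4.1** A map $x:(0,1)\to X$ is the *level path* of $R$ if, for every $\alpha$, $x(\alpha)$ is the unique minimizer of $\mathcal R_\alpha$ on $X$.

Let $Q$ be a convex subset of the interior of $MX$. A *surface over $Q$* is a map $x:Q\to X$ with $Mx(r)=r$. It is the *frontier map* of $R$ at level $\alpha$ if every $x(r)$ is the unique minimizer of $\mathcal R_\alpha$ on $\{x\in X:Mx=r\}$.

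Efficient solutions of (MP) with $Mx\in Q$ lie on the frontier map. Level paths and frontier maps are continuous, because the optimal value is continuous, $X$ is compact and the minimizer is unique.

In both cases write $z(\cdot)=(x(\cdot),c(\cdot))$, where $c(\cdot)$ is the least optimal $c$. Along a level path, $z(\alpha)$ minimizes $F+\alpha c$. Two applications of Lemma 3.1 give
$$\mathcal E(z(a),z(b))\le(b-a)(c(a)-c(b)).\tag{1}$$
In particular, $c$ is nonincreasing.

Along a frontier map, let $\sigma(r)$ be a subgradient of the convex function $r\mapsto\min\{\alpha\mathcal R_\alpha(x):x\in X,\ Mx=r\}$. Then $z(r)$ minimizes $H_r=F+\alpha c-\langle\sigma(r),Mx\rangle$ on $X\times\mathbb R$, so
$$\mathcal E(z(r),z(r'))\le\langle\sigma(r)-\sigma(r'),r-r'\rangle.\tag{2}$$

**Lemma 4.1** *Let $R$ have a density and a frontier map $x$ over a compact cube $Q$. For $A$ as in Lemma 3.2, the function*
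$$f_A(r)=\mathbb P\big((Y,W)\in A,\ g(z(r))>0\big)$$
*is continuous, and absolutely continuous on segments. If $x$ is not affine and all $x(r)$ have the same support, then some $f_A$ is nonconstant.*

*Proof* By Lemma 3.2(i) and (2),
$$|f_A(r)-f_A(r')|\le\Pi_A(z(r),z(r'))\le C\langle\sigma(r)-\sigma(r'),r-r'\rangle^{1/2}.$$
Since $\sigma$ is bounded and monotone, the first assertion follows from Cauchy–Schwarz.

Suppose $\mathcal E(z(r),z(r'))=0$. Then $H_r$ is affine on $[z(r),z(r')]$. The supports agree, so this segment extends beyond $z(r)$ in $X\times\mathbb R$. As $H_r$ is $C^1$ and minimal at $z(r)$, it is constant on the segment. By uniqueness, $x$ is affine on $[r,r']$.

If $x$ is not affine, some event $\{g(z(r))<0<g(z(r'))\}$ therefore has positive probability. Take for $A$ a bounded part of it, of positive probability, on which $p$ is bounded. □

## 5 Main results

In the next two lemmas, $I$ is a bounded open interval and $x:I\to X$ is continuous, with a thick set $D$ of points of differentiability. We first construct the function that will be the value-at-risk along $x$.

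**Lemma 5.1** *There are a bounded absolutely continuous $c:I\to\mathbb R$ with $c'\le-1$ a.e., Borel sets $D_1,D_2,\dots$ with union $D$, and numbers $\varrho_i\in(0,1]$ such that:*

*(a) $2\varrho_i|x(s)-x(t)|\le|c(s)-c(t)|$ for $t\in D_i$ and $s\in I$;*

*(b) $c'\le-2^i$ a.e. on $D_i$;*

*(c) for all $a\in I$ and $\varepsilon>0$ there is $i$ with $|D_i|>0$ and $|c(t)-c(a)|\le\varepsilon\varrho_i$ on $D_i$.*

*Proof* The Borel function $L(t)=\sup_{s\ne t}|x(s)-x(t)|/|s-t|$ is finite on $D$. Choose $1\le L_j\uparrow\infty$ with $|\{t\in D:L(t)>L_j\}|\le8^{-j}$, and put $L_0=-1$. Set
$$D_{2j}=\{t\in D:L_{j-1}<L(t)\le L_j\},\qquad\varrho_{2j}=\frac1{2L_j},\qquad c_0'=-1-\sum_j4^j1_{D_{2j}}.$$
Then $c_0$ is bounded and satisfies (a) and (b) for even indices. Both properties survive the subtraction of a nondecreasing function.

At stage $j\ge1$ we obtain $c_j$ from $c_{j-1}$ by subtracting $N_j$ ramps of height $\eta_j/N_j$, where $\eta_1=1/2$ and $\eta_{j+1}=\eta_j/(2N_j)$. Let $K=2+\operatorname{osc}c_0$, and let $I_j$ be compact intervals increasing to $I$. Choose $\delta>0$ such that
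$$|x(s)-x(t)|\le\eta_j/(8jK)\qquad(t\in I_j,\ |s-t|\le\delta).$$
Then choose $N_j$ such that $\varrho:=jK/N_j\le\min\{1,\delta/3\}$. Cut $I_j$ into $N_j$ intervals on which $c_{j-1}$ drops by equal amounts, and give each piece the next unused odd index $i$.

By thickness, the interior of piece $i$ contains a density point $t_0$ of $\{t\in D:L(t)\le\Lambda\}$ for some $\Lambda$. Take $\tau>0$ so small that $[t_0-\tau,t_0+\tau]$ lies in the piece and
$$\eta_j/(2\tau N_j)\ge\max\{2\varrho\Lambda,2^i\}.$$
The ramp rises linearly on this interval and is constant on either side. Put $\varrho_i=\varrho$ and
$$D_i=\{t\in D:L(t)\le\Lambda,\ |t-t_0|\le\tau/2\}.$$

The slope of the ramp gives (b). For (a), let $t\in D_i$.

- If $|s-t|\le\tau/2$, the slope suffices again.
- If $\tau/2<|s-t|\le\delta$, the ramp changes by at least $\eta_j/(4N_j)\ge2\varrho|x(s)-x(t)|$.
- If $|s-t|>\delta$, then $|c(s)-c(t)|>\delta\ge2\varrho\operatorname{diam}X$.

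Since $\sum\eta_j\le1$, the limit $c$ of the $c_j$ is bounded and absolutely continuous. Its oscillation on a piece of stage $j$ is at most $(K-1+2\eta_j)/N_j\le\varrho/j$. This gives (c). □

Let $T$ be a random point of $I$ with a density. On $\{T\in D\}$ let $\iota$ be a random index with $\mathbb P(T\in dt,\iota=i)=h_i(t)\,dt$. The $h_i$ are to be uniformly bounded, positive a.e. on $D_i$, and zero off $D_i$. Given $(T,\iota)$, let $U$ be uniform on the centred ball of radius $\varrho_\iota$ in $V$. On $\{T\notin D\}$ put $U=0$. Write $z(a)=(x(a),c(a))$ and
$$g^+(\tilde x,\tilde c)=c(T)-\tilde c+\langle U,\tilde x-x(T)\rangle .$$
This is the function $g$ of the bounded return vector with $W=U$ and $Y=c(T)-\langle U,x(T)\rangle$.

**Lemma 5.2** *For $a\in I$ and $\tilde z\in X\times\mathbb R$, we have $(a-T)g^+(\tilde z)\ge0$ a.s. if and only if $\tilde z=z(a)$. If $T\in D$ a.s., the return vector has a dominated density.*

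*Proof* By (a), $g^+(z(a))$ has the sign of $c(T)-c(a)$, which is that of $a-T$. Conversely, the sign condition implies, for every $i$ and a.e. $t\in D_i$,
$$\operatorname{sgn}(a-t)\,(c(t)-\tilde c)\ge\varrho_i|\tilde x-x(t)|.$$
Such $t$ approach $a$ from both sides, so $\tilde c=c(a)$. Now (c) provides $t$ with $|\tilde x-x(t)|\le\varepsilon$, and (a) gives $|x(a)-x(t)|\le\varepsilon/2$. Hence $\tilde x=x(a)$.

Fix $\iota=i$ and $U=w$. The values of $Y$ at two points $s<t$ of $D_i$ differ by at least
$$\tfrac12|c(s)-c(t)|\ge2^{i-1}|D_i\cap[s,t]|.$$
Thus $(Y,W)$ has a density bounded by $C\sum_i2^{-i}u_i(w)$, where $u_i$ is the uniform density on the $i$th ball. □

**Theorem 5.1** *A map $x:(0,1)\to X$ is the level path of a return vector with a dominated density if and only if it is continuous and differentiable almost everywhere. The return vector can be taken bounded.*

*Proof* *Necessity.* We have $\mathbb P(g(z(\alpha))>0)=\alpha$. Hence $\Pi_A(z(a),z(b))\ge|b-a|$ when $A$ is the whole space. If the monotone function $c$ is differentiable at $a$, then (1) gives $\mathcal E(z(a),z(b))\le L|b-a|^2$ for $b$ near $a$. By Lemma 3.2(ii), $z$ is pointwise Lipschitz at $a$. Stepanov's theorem concludes.

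*Sufficiency.* Take $T$ uniform on $(0,1)$, $h_i=2^{-i}1_{D_i}/\sum_j2^{-j}1_{D_j}$ on $D$, and $g=g^+$. Since $\mathbb E[U\mid T]=0$,
$$\alpha\tilde c+F(\tilde z)\ge\alpha\tilde c+\mathbb E\big[g^+(\tilde z)1_{\{T<\alpha\}}\big]=\int_0^\alpha c(t)\,dt .$$
Equality holds exactly when $(\alpha-T)g^+(\tilde z)\ge0$ a.s. By Lemma 5.2 this means $\tilde z=z(\alpha)$, and the density is dominated. □

For the mean–CVaR problem take $k=1$ and $M=\mu^\top$.

**Theorem 5.2** *Let $\alpha\in(0,1)$, let $\mu\in\mathbb R^n$ have distinct entries, and let $I=(\min_i\mu_i,\max_i\mu_i)$. A map $x:I\to X$ with $\langle\mu,x(r)\rangle=r$ is the frontier map at level $\alpha$ of a return vector with a density and mean $\mu$ if and only if it is continuous and differentiable on a thick set. The density can be chosen dominated, and such that the efficient set of (MP) is the closure of $x(I)$.*

*Proof* *Necessity.* Every open interval contains a compact subinterval on which the support of $x(r)$ is constant: take a neighbourhood of a point where the support is largest. If $x$ is affine there, we are done. Otherwise Lemma 4.1 gives a nonconstant absolutely continuous $f_A$. On a set of positive measure, $f_A'\ne0$ and $\sigma$ is differentiable. At such points (2) and Lemma 3.2(ii) show that $x$ is pointwise Lipschitz. Apply Stepanov's theorem.

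*Sufficiency.* Let
$$\Theta(t)=\Big\lceil2\sup_{s\neq t}\frac{|c(s)-c(t)|}{|s-t|}\Big\rceil,$$
which is finite a.e. Take $h_i=C2^{-i}1_{D_i}/\Theta$, normalized so that $T\in D$ a.s. Then $\mathbb E\Theta(T)<\infty$. Put
$$g^-(\tilde z)=g^+(\tilde z)-\Theta(T)\big(\langle\mu,\tilde x\rangle-T\big).$$
By (a), $|g^+(z(r))|\le\frac34\Theta(T)|r-T|$. So $g^-(z(r))$ has the sign of $T-r$.

The return vector of $g^-$ also has a dominated density. Indeed, on $\{\iota=i,\Theta(T)=j\}$ its $W$ is a fixed translate of $U$. For fixed $U$, its $Y$ expands distances in $T$ by a factor of at least $j/4$. This event therefore contributes at most $C2^{-i}j^{-2}$ to $\|q\|_1$.

Let $S$ be the equal mixture of the return vectors of $g^+$ and $g^-$, and let $F_S$ be its function $F$. If $\langle\mu,\tilde x\rangle=r$, then
$$\tilde c+2F_S(\tilde z)\ge\tilde c+\mathbb E\big[g^+(\tilde z)1_{\{T<r\}}+g^-(\tilde z)1_{\{T>r\}}\big]=\mathbb Ec(T)+\mathbb E\big[\Theta(T)(T-r)_+\big].$$
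By Lemma 5.2, equality holds exactly at $z(r)$. So $x$ is the frontier map of $S$ at level $1/2$.

Apply Lemma 3.3 with $\ell=\Lambda\mu$, where $\Lambda>\mathbb E\Theta(T)$. The minimal risk becomes strictly increasing in $r$. At each endpoint of $I$ the feasible set is a single vertex, which is the limit of $x(r)$. The efficient set is thus the closure of $x(I)$. □

For two assets no assumption on the law is needed.

**Theorem 5.3** *Let $n=2$. A map $x:(0,1)\to X$ is the level path of some return vector if and only if it is continuous and its set $D$ of points of differentiability is thick. Among the return vectors with level path $x$, the least value of $\mathbb P(R_1=R_2)$ is $1-|D|$.*

*Proof* The construction in Theorem 5.1 produces the path $x$ whenever $D$ is thick, and it gives $\mathbb P(R_1=R_2)=1-|D|$.

Conversely, let $x=(u,1-u)$ be a level path and put $Z=R_2-R_1$. The minimax theorem, applied to the dual form of CVaR, gives random variables $\pi_a\in[0,1]$ such that
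$$\mathbb E\pi_a=a,\qquad \pi_ag(z(a))=g(z(a))_+,\qquad u(a)\in\operatorname*{argmin}_{0\le u\le1}u\,\mathbb E[\pi_aZ].$$
For $a<b$ put $\nu=\pi_b-\pi_a$, $\kappa=c(a)-c(b)$ and
$$d=g(z(b))-g(z(a))=Z(u(b)-u(a))+\kappa.$$
Then
$$\nu d\ge0,\qquad\mathbb E\nu=b-a,\qquad\mathbb E[\nu d]\le\kappa(b-a).\tag{3}$$

Fix $\eta>0$. Let $G(a)=\mathbb E[\pi_a1_{\{|Z|\le\eta\}}]$ and $\tau=\eta|u(b)-u(a)|$. If $z(a)\ne z(b)$, we claim that
$$G(b)-G(a)\ge(1-\kappa/\tau)_+(b-a),\tag{4}$$
where the right side is $0$ if $\tau=0$. If $\kappa>\tau$, then $d>0$ on $\{|Z|\le\eta\}$, so $\nu\ge0$ there. If $\kappa\le\tau$, this event equals $\{\kappa-\tau\le d\le\kappa+\tau\}$. Checking the three ranges of $d$ gives $\nu1_{\{|Z|\le\eta\}}\ge\nu-\nu d/(\kappa+\tau)$, and (3) yields (4).

Let $N$ be the set of $a\notin D$ such that $z(b)\ne z(a)$ for all $b\ne a$. If $z(a)=z(b)$, then $x$ is constant between $a$ and $b$. So $N$ omits only countably many points of $(0,1)\setminus D$. By (4), $G|_N$ has a nondecreasing extension $\tilde G$.

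Almost every $a\in N$ is a density point of $N$ at which $c$ and $\tilde G$ are differentiable and $u$ is not pointwise Lipschitz. Choose $b_j\to a$ along which $\kappa/\tau\to0$. Then choose $b_j'\in N$ beyond $b_j$ with $(b_j'-a)/(b_j-a)\to1$. Applying (4) to the pairs $a,b_j$ and $b_j,b'_j$ gives $\tilde G'(a)\ge1$. Integrating and letting $\eta\to0$,
$$\mathbb E[\nu1_{\{Z=0\}}]\ge|N\cap[a,b]|\qquad(a<b\text{ in }N).\tag{5}$$
Hence $\mathbb P(Z=0)\ge1-|D|$.

Finally, suppose that $N$ has full measure in an interval $J$. Shrinking $J$, assume $0<u<1$ on it, so that $\mathbb E[\pi_aZ]=0$ for $a\in J$. For $a<b$ in $N\cap J$, (3) and (5) force $\nu d=0$ a.s. on $\{Z\ne0\}$. Now
$$\nu d=\big[g(z(b))_+-\pi_ag(z(b))\big]+\big[g(z(a))_+-\pi_bg(z(a))\big],$$
and both brackets are nonnegative. So both vanish on $\{Z\ne0\}$.

The function $u$ is not monotone on $J$. Hence there are $a_1<a<a_2$ in $N\cap J$ with $u(a)$ outside the closed interval between $u(a_1)$ and $u(a_2)$. Let $z^*\in[z(a_1),z(a_2)]$ have last coordinate $c(a)$. Then $g(z^*)_+=\pi_ag(z^*)$. This holds on $\{Z\neq0\}$ by convexity, and on $\{Z=0\}$ because there $g(z^*)=g(z(a))$. Thus $F(z^*)=F(z(a))$, and $z^*$ gives a second optimal portfolio at level $a$. This contradiction shows that $D$ is thick. □

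## 6 Smoothness conditions for several objectives

Let $n\ge k+2$. Let $Q$ be a compact cube over which there is an affine surface $x_0$ with values in the relative interior of $X$. Every small cube around an interior point of $MX$ qualifies. We write $C^s$ for the Hölder class of order $s>0$.

**Theorem 6.1** *Let $s>(k+2)/2$ and $\alpha\in(0,1)$. Every $C^s$ surface over $Q$ is the frontier map at level $\alpha$ of a bounded return vector with a dominated density. The mean can be prescribed, and all points of the surface can be made efficient for (MP).*

*Proof* *Step 1: a function minimized along the surface.* Take affine coordinates $(r,u)\in\mathbb R^k\times\mathbb R^l$ on the affine hull of $X$, with $r=Mx$ and $l=n-1-k$. The surface is $u=\gamma(r)$, and we extend $\gamma$ to a compactly supported $C^s$ map.

Mollification with a kernel having enough vanishing moments gives $\gamma=\sum_{j\ge0}\gamma_j$, with supports in a fixed ball and $|\partial^\nu\gamma_j|\le C_\nu2^{j(|\nu|-s)}$ for every multi-index $\nu$. Since $s>1$, the partial sums $\Gamma_j$ satisfy
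$$|\gamma-\Gamma_j|\le C2^{-j},\qquad|\partial^\nu\Gamma_j|\le C_\nu2^{j(|\nu|-1)}\quad(|\nu|\ge1).$$

For small $\varepsilon>0$ use the coordinates $y=(r,v)$, where $v=\varepsilon u$. Then $X$ lies in a ball $|y|\le b$ with $b$ independent of $\varepsilon$. Let $\chi\in C_c^\infty(\mathbb R^l;\mathbb R^l)$ be the identity on the unit ball, and put
$$\phi_j(r,v)=-2\varepsilon\,2^{-j}\big\langle\gamma_j(r),\chi\big(2^j(v-\varepsilon\Gamma_j(r))\big)\big\rangle .$$
The support of $\phi_j$ has volume $O(2^{-jl})$, and $|\partial^\nu\phi_j|\le C_\nu\varepsilon2^{j(|\nu|-s-1)}$. By Cauchy–Schwarz and Plancherel,
$$\int(1+|\xi|^2)|\hat\phi_j(\xi)|\,d\xi\le C\,2^{2j}\,2^{j(k+l)/2}\cdot\varepsilon2^{-j(s+1)}2^{-jl/2}=C\varepsilon2^{j(1+k/2-s)}.$$
Hence $\phi=\sum_j\phi_j$ converges in $C^2$, and $\int(1+|\xi|^2)|\hat\phi|\le C\varepsilon$.

Put $G(y)=|y|^2+\phi(y)$. On the surface $v=\varepsilon\gamma(r)$ the argument of $\chi$ lies in the open unit ball. There $\nabla_v\phi_j=-2\varepsilon\gamma_j$, and so $\nabla_vG=0$.

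*Step 2: $G$ is a CVaR.* Fourier inversion in polar coordinates gives $\phi(y)=\int\phi_\theta(\langle\theta,y\rangle)\,d\theta$ over the unit sphere, where $|\phi_\theta''|\le h(\theta)$ and $\int h\le C\varepsilon$.

The map $h_1\mapsto\frac12\int h_1(\theta)\langle\theta,\cdot\rangle^2d\theta$ is a linear bijection of the space of quadratic forms, since a form in its kernel satisfies $\int h_1^2=0$. It sends a positive multiple of $|\theta|^2$ to $|y|^2$. For small $\varepsilon$ there is therefore a positive definite $h_1$ with $|y|^2=\frac12\int(h+h_1)\langle\theta,y\rangle^2d\theta$. Thus
$$G(y)=\int G_\theta(\langle\theta,y\rangle)\,d\theta,\qquad h_1\le G_\theta''\le2h+h_1 .$$
In particular $G$ is strictly convex, so for each $r\in Q$ it is minimized exactly on the surface. For $|y|\le b$, up to an affine function,
$$G(y)=\tfrac12\int\!\!\int_{-b}^b|\langle\theta,y\rangle-t|\,G_\theta''(t)\,dt\,d\theta .$$

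Draw $(\theta,t)$, $|t|\le b$, with density proportional to $G''_\theta(t)$. Draw $\lambda$ independently and uniformly from $\{1\le|\lambda|\le2\}$. Define $S$ by $\langle S,x\rangle=\lambda(\langle\theta,y\rangle-t)$. It is bounded and symmetric. Its $W$ is an invertible linear image of $\lambda\theta$, and its $Y$ is $\lambda t$ plus a linear function of $W$. Its density is thus dominated, because $2h+h_1$ is integrable.

By symmetry, $\mathrm{CVaR}_{1/2}(\langle S,x\rangle)=\mathbb E|\langle S,x\rangle|$. Lemma 3.3 now gives $R$ for which $\mathcal R_\alpha$ is an increasing affine function of $G+\Lambda\sum_ir_i$, with $\Lambda$ arbitrary. If $\Lambda>\max_X|\nabla_rG|$, each point of the surface minimizes a positively weighted sum of the objectives, so it is efficient. □

For the opposite direction, fix a unit vector $v\in V\cap\ker M$. Call $u:Q\to\mathbb R$ *admissible* if it is not affine, $x_0+uv$ takes values in the relative interior of $X$, and $x_0+uv$ is the frontier map, at some level, of a bounded return vector with a dominated density. We show that admissible functions have short approximate descriptions.

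**Proposition 6.1** *Let $\varepsilon_N=N^{-(k+1)/2}\log N$. There are finite families $\mathcal C_N$ of Borel functions on $Q$, with $\log\#\mathcal C_N\le CN^k\log N$, such that every admissible $u$ satisfies*
$$\liminf_{N\to\infty}\ \max_{\hat u\in\mathcal C_N}\big|\{r\in Q:|u(r)-\hat u(r)|\le\varepsilon_N\}\big|>0 .$$

*Proof* Put $\xi=(\langle W,v\rangle,-1)$ and $g(r,\zeta)=-\langle R,x_0(r)\rangle+\langle\xi,\zeta\rangle$ for $\zeta\in\mathbb R^2$. Let $\zeta(r)=(u(r),c(r))$ and $g_r=g(r,\zeta(r))=g(z(r))$. The first-order conditions give
$$\mathbb E[\xi1_{\{g_r>0\}}]=(0,-\alpha)\qquad(r\in Q).\tag{6}$$

*Step 1: nondegeneracy.* We find a Borel set $\Sigma\subset Q$ of positive measure, constants $L,\delta>0$ and disjoint compact intervals $J_1,J_2$ such that, for $r\in\Sigma$,
$$\mathcal E(z(r),z(r'))\le L|r-r'|^2\qquad(r'\in Q),\tag{7}$$
$$\mathbb P(\xi_1\in J_i,\ 0<\pm g_r\le t)\ge\delta t\qquad(0<t\le\delta,\ i=1,2,\text{ both signs}).\tag{8}$$

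By (2) and Mignot's theorem, (7) holds at a.e. $r$ for some $L$. By Lemma 4.1 there are $A$ and a coordinate direction $e$ with $\partial_ef_A\ne0$ on a set of positive measure. For a closed dyadic interval $J$, let $f_J$ be the function attached to $A\cap\{\xi_1\in J\}$. Take an interior point $r$ at which (7) holds, $\partial_ef_A\ne0$, and every $\partial_ef_J$ exists.

Within one dyadic generation the $\partial_ef_J(r)$ sum to $\partial_ef_A(r)$. Lemma 3.2(i) gives
$$|\partial_ef_J(r)|^2\le L\int_{\{\langle w,v\rangle\in J\}}q,$$
which tends to zero uniformly with $|J|$. In a fine generation, at least three of these derivatives are therefore nonzero. Two of the corresponding intervals are disjoint.

For such a $J$, replace $e$ by $-e$ if necessary so that $\partial_ef_J(r)>0$. For some $\delta'>0$ and all small $h>0$, each of the events
$$\{\xi_1\in J,\ g_r<0<g_{r+he}\},\qquad\{\xi_1\in J,\ g_{r-he}<0<g_r\}$$
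has probability at least $\delta'h$. By (7) and Markov's inequality, the part of each on which $|g_r|>2Lh/\delta'$ has probability at most $\delta'h/2$. This proves (8) at $r$. Countably many choices of $(L,\delta,J_1,J_2)$ suffice, so one of them serves on a set of positive measure.

*Step 2: sampling.* Draw $N^k$ independent copies of $R$, with empirical mean $\hat{\mathbb E}$. Put
$$b(r)=\hat{\mathbb E}[\xi1_{\{g_r>0\}}],\qquad\Phi_r(\zeta)=\hat{\mathbb E}\,g(r,\zeta)_+-\langle b(r),\zeta\rangle .$$
Partition $Q$ into $N^k$ equal cubes $Q_j$, and choose $r_j\in\Sigma\cap Q_j$ whenever possible. Fix $r\in\Sigma\cap Q_j$. By (6), Lemma 3.2(i) and (7),
$$\mathbb E|b(r)-b(r_j)|^2\le CN^{-k}\,\mathbb P(g_rg_{r_j}<0)\le CN^{-k-1}=o(\varepsilon_N^2).\tag{9}$$

By compactness there is $\delta_1>0$ with the following property. For each unit $e\in\mathbb R^2$, on one of the events $\{\xi_1\in J_i\}$ the quantity $\langle\xi,e\rangle$ has constant sign and modulus at least $2\delta_1$.

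The increment $\Phi_r(\zeta(r)+\varepsilon_Ne)-\Phi_r(\zeta(r))$ is an average of nonnegative terms, one for each sample. A sample from that event contributes at least $\delta_1\varepsilon_N$ if $g_r$ has the opposite sign and $|g_r|\le\delta_1\varepsilon_N$. Since $N^k\varepsilon_N\to\infty$, Chebyshev's inequality applies to the frequencies of the four events in (8). With probability tending to one, uniformly in $r\in\Sigma$, we obtain
$$\min_{|e|=1}\Phi_r(\zeta(r)+\varepsilon_Ne)-\Phi_r(\zeta(r))\ge\tfrac12\delta\delta_1^2\varepsilon_N^2 .\tag{10}$$

*Step 3: rounding.* In $\Phi_r$ replace $b(r)$ by $b(r_j)$, using $0$ on cubes that miss $\Sigma$. Then round these vectors and the samples to multiples of $N^{-k-1}$. Call the result $\hat\Phi_r$.

By (9), these changes alter the left side of (10) by $o(\varepsilon_N^2)$ in probability. By convexity, with probability tending to one, $\hat\Phi_r$ attains its minimum and all its minimizers lie within $\varepsilon_N$ of $\zeta(r)$. Let $\hat u(r)$ be the least first coordinate of a minimizer, or $0$ if no such value exists. By Fubini's theorem, for large $N$ some sample gives $|u-\hat u|\le\varepsilon_N$ on at least half of $\Sigma$.

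The function $\hat u$ is semialgebraic. It is determined by $(n+2)N^k$ multiples of $N^{-k-1}$, which lie in $[-N,N]$ for large $N$. Let $\mathcal C_N$ consist of the functions obtained from all such data. □

**Theorem 6.2** *Let $s<(k+1)/2$. Some $C^s$ surface over $Q$ is not the frontier map of any bounded return vector with a dominated density, at any level.*

*Proof* Fix $s<s'<(k+1)/2$. Let $\psi$ be smooth, positive on the open unit cube and zero outside it. Let $\psi_{Q'}$ be its copy adapted to a dyadic subcube $Q'$ of $Q$. Put
$$u=\eta\sum_{j\ge0}2^{-js'}\sum_{Q'\text{ of generation }j}a_{Q'}\psi_{Q'},$$
where the $a_{Q'}$ are independent and uniform on $[-1,1]$. Then $u\in C^s$, and almost surely $u$ is not affine. For small $\eta$, $x_0+uv$ lies in the relative interior of $X$.

Choose $\vartheta$ with $2s'/(k+1)<\vartheta<1$ and put $N_j=\lfloor2^{j\vartheta}\rfloor$. Then $2^{js'}\varepsilon_{N_j}\to0$ and $\log\#\mathcal C_{N_j}=o(2^{jk})$.

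Fix $\hat u\in\mathcal C_{N_j}$ and condition on all generations other than $j$. The fractions of the $2^{jk}$ cubes on which $|u-\hat u|\le\varepsilon_{N_j}$ are independent. Each has mean at most
$$\int_{(0,1)^k}\min\{1,\,2^{js'}\varepsilon_{N_j}/(\eta\psi)\},$$
which tends to zero. For $\delta>0$ and large $j$, Hoeffding's inequality shows that their average exceeds $2\delta$ with probability at most $\exp(-2\delta^22^{jk})$.

By a union bound over $\mathcal C_{N_j}$ and the Borel–Cantelli lemma, the maximum in Proposition 6.1 tends to zero along $N_j$ almost surely. So almost surely $u$ is not admissible. □

## 7 Applications

**Corollary 7.1** *Let $0<a<b<1$. There is a bounded return vector with a dominated density for which every portfolio in $X$ is the unique CVaR minimizer at some level in $[a,b]$.*

*Proof* Compose a continuous surjection $[0,1]\to X$ with a Cantor function on $[a,b]$, extended by constants. The composition is continuous and locally constant off a null set. Apply Theorem 5.1. □

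Theorem 5.1 also allows level paths that return to a portfolio they have left. Hence no monotone change of parameter turns the sets $\mathcal P_\alpha$ into a family $\mathcal A^\lambda$ in general.

**Corollary 7.2** *Let $(Y,W)$ be integrable in $\mathbb R\times\mathbb R^d$, with a density $p(y,w)\le q(w)$, where $q\in L^1$. Any selection of the population coefficients of the linear quantile regression of $Y$ on $(1,W)$ is differentiable at almost every quantile.*

*Proof* After centring $W$, the regression at quantile $1-\alpha$ minimizes $\alpha c+\mathbb E(Y+\langle W,x\rangle-c)_+$ over $\mathbb R^d\times\mathbb R$, the slope being $-x$. The proof of differentiability in Theorem 5.1 used neither uniqueness nor compactness of $X$. □

Neither correct specification nor a nonsingular Hessian is needed here.

## 8 Discussion

With two objectives every $C^1$ curve of frontier portfolios occurs. With three or more, Theorem 6.2 excludes some $C^1$ surfaces for bounded returns with a dominated density. The reason is that CVaR is built from an average over scenarios. A sample of $N^k$ scenarios, with two correcting numbers for each cube, locates a fixed portion of the surface to within $N^{-(k+1)/2}\log N$. A typical rougher surface cannot be described so briefly.

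Three questions remain open. We have not located the critical exponent within $[m/2,(m+1)/2]$ for $m\ge3$. For three or more assets we have not characterized level paths without domination, or frontier curves without a density. We have also not treated vector CVaR with more than one level below 1.

## 9 Conclusion

For the distributions considered here, the only restrictions on a one-parameter family of unique CVaR-optimal portfolios are continuity and differentiability on a large enough set. A stability estimate with a rate must therefore rest on further hypotheses, such as the growth condition of La Torre and Rocca (2024). When linear objectives are added, the smoothness needed to guarantee that a surface occurs grows like half the number of objectives.
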